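# Covariance Sampling with Holes in the Coarray: The Sharp Loss in Field of View

Claude

*Autonomous unpublished manuscript*

***Abstract*— A linear array with $n$ distinct positive lags can identify at most $n$ uncorrelated sources from its covariance matrix. Sparse rulers reach this bound because their lags are consecutive. We show that every linear array reaches it, whatever its holes, when the sources lie in a known sector of width below $(1-o(1))\,n/A$ in spatial frequency. Here $A$ is the aperture, and $o(1)\to0$ as $n\to\infty$, uniformly over arrays. The constant 1 is best possible. No array reaches the bound on a sector wider than $2\pi n/A$, so holes cost asymptotically at most a factor $2\pi$ in field of view. The result rests on a sharp asymptotic bound for the zeros of real exponential sums. It concerns identifiability from exact covariances, and no stability is claimed.**

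## I. Problem Statement

Let $\mathcal I\subset\mathbb R$ be the positions of $M\ge2$ sensors, measured in half-wavelengths. Uncorrelated sources with power distribution $\sigma$ produce the covariances

$$\bar\Sigma_{p,q}=\int e^{i(p-q)\theta}\,d\sigma(\theta),\qquad p,q\in\mathcal I. \tag{1}$$

Here $\theta$ is the spatial frequency, whose visible range has length $2\pi$, and each point source is an atom of the positive measure $\sigma$. Any noise covariance is assumed known and subtracted. Let $0<d_1<\dots<d_n=A$ be the distinct positive differences of $\mathcal I$.

The matrix (1) contains $2n+1$ real numbers, and each source has two parameters, so $n$ sources is the most one can hope for. We ask on how wide a sector this number is achieved for *every* configuration of sources. Calling that width $\Omega(\mathcal I)$, we prove

$$(1-o(1))\,\frac nA\ \le\ \Omega(\mathcal I)\ \le\ 2\pi\,\frac nA\qquad(n\to\infty), \tag{2}$$

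uniformly over all arrays. Neither constant can be improved.

### A. Relation to Sparse Rulers

Romero and Leus [1] proved that a non-uniform sampler preserves every Toeplitz covariance model exactly when it is a sparse ruler. They also noted that direction finding has a different priority: resolving many sources with few sensors. There, Carathéodory's theorem guarantees $L$ sources when the lags $1,\dots,L$ are all present [3]. It makes no use of lags beyond the first hole, and Leech's bound [4] limits it to $L\le(1+o(1))M^2/2.434$. By (2), every distinct lag can be put to use on a sector of order $n$ resolution cells.

### B. Applications

*1) Direction of Arrival Estimation:* For large $M$, there are off-grid arrays with at least half-wavelength spacing and aperture close to $M^2/4\pi$ that identify $M(M-1)/2$ sources over the whole visible range (Corollary 1).

*2) Wideband Spectrum Sensing:* Suppose users with known spectral shapes occupy disjoint channels, inside a band narrower than the lower bound in (2). Then their powers are identifiable exactly when there are at most $2n+1$ users (Corollary 2).

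### C. Paper Structure

Sec. II reduces identifiability to rational interpolation of the exponential. Sec. III constructs the function that describes the interpolation error for large $n$. Sec. IV uses it to bound the zeros of exponential sums, and Sec. V returns to arrays. Earlier work is discussed in Sec. VI.

## II. The Identifiability Criterion

*Definition 1:* An array *identifies $m$ sources* on an interval $J$ if no positive measure on $J$ consisting of at most $m$ atoms shares its covariances with another finite positive measure on $J$. The *field of view* $\Omega(\mathcal I)$ is the supremum of the lengths of closed intervals on which the array identifies $n$ sources.

The number of sources is therefore not assumed known. Any positive measure on $J$ that fits (1) is the true one.

*Definition 2:* Let $P$ be a real monic polynomial of degree $N$, and let $V_P$ be the space of real solutions of $P(d/d\theta)f=0$. The *critical length* $\ell(P)$ is the supremum of the lengths of intervals on which every nonzero $f\in V_P$ has at most $N-1$ zeros, counted with multiplicity.

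For an array, put $P_{\mathcal I}(x)=x\prod_k(x^2+d_k^2)$. Knowing (1) is equivalent to knowing $\int f\,d\sigma$ for all $f\in V_{P_{\mathcal I}}$. The next lemma is classical in substance [5].

*Lemma 1: We have $\Omega(\mathcal I)\ge\ell(P_{\mathcal I})$. If a nonzero $f\in V_{P_{\mathcal I}}$ has $2n+1$ distinct zeros in an interval of length $w$, then $\Omega(\mathcal I)\le w$. On no interval of positive length does the array identify $n+1$ sources.*

*Proof:* On an interval shorter than $\ell(P_{\mathcal I})$, choose $n$ points that include the atoms of $\sigma$. Some nonzero $f\in V_{P_{\mathcal I}}$ vanishes doubly at each. It has no further zeros, so it has constant sign. Hence any positive measure with the same covariances is supported on these points. Evaluations at these points are linearly independent, so the weights agree as well.

If $f$ has $2n+1$ distinct zeros, the evaluations there are dependent. Thus a nonzero signed measure on these points annihilates $V_{P_{\mathcal I}}$. Its positive and negative parts have equal covariances, and one of them has at most $n$ atoms. The last claim follows in the same way from any $2n+2$ points. ∎

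*Lemma 2: Suppose the zeros of $P$ are purely imaginary and $\ell(P)<T$. Then there are $t\in(0,T)$, an integer $1\le k\le N/2$ and nonzero polynomials $u,v$ such that*

$$\deg u<k,\qquad \deg v<N-k,\qquad R/P\text{ is entire, where }R=ue^{tx}-v. \tag{3}$$

*Proof:* Let $\phi(\theta)=\oint e^{\theta x}P(x)^{-1}dx$, the contour enclosing all zeros of $P$. Then $\phi,\phi',\dots,\phi^{(N-1)}$ is a basis of $V_P$. If none of its initial Wronskians vanished on $(0,T)$, Pólya's theorem [6] would give $\ell(P)\ge T$.

So for some $k<N$ and $t\in(0,T)$, the Wronskian of the first $k$ functions vanishes at $t$. This gives $u\ne0$ with $\deg u<k$ and $\oint x^lue^{tx}P^{-1}dx=0$ for $0\le l<k$.

Let $v$ be the Hermite interpolant of $ue^{tx}$ at the zeros of $P$. Then $\oint x^lvP^{-1}dx=0$ for $l<k$, so $\deg v<N-k$. Also $v\neq0$, since $P$ does not divide $u$. If $k>N/2$, replace $(u,v,k)$ by $(v(-x),u(-x),N-k)$, using $P(-x)=\pm P(x)$. ∎

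## III. The Limiting Interpolation Problem

Fix $0<\tau<1/2$, $0\le\kappa\le1/2$, and a probability measure $\mu$ on the segment $[-i,i]$ that is symmetric about 0. They will be the limits of $t/N$, of $k/N$, and of the zero distribution of $P$. Throughout, $x=\xi+i\eta$.

### A. Branch Points

For $r=b+ic$ with $b,c\ge0$ and $\rho=|r|>1$, define

$$y(x)=\sqrt{(x-b)^2+c^2},\qquad h(x)=\int\frac{d\mu(s)}{(x-s)\,y(s)}.$$

The root is principal, so $y$ is analytic off the two vertical rays $\{b+i\eta:|\eta|\ge c\}$.

For $0\le\lambda\le1$, write $y(i\lambda)=\alpha_\lambda-i\beta_\lambda$. Since $y(i\lambda)^2=\rho^2-\lambda^2-2ib\lambda$, we have $\alpha_\lambda>\beta_\lambda\ge0$. Pairing $s=\pm i\lambda$ shows that $h$ is an average of the functions

$$h_\lambda(x)=p_\lambda\frac{x-x_\lambda}{x^2+\lambda^2},\qquad p_\lambda=\frac{\alpha_\lambda}{\alpha_\lambda^2+\beta_\lambda^2},\qquad x_\lambda=\frac{\lambda\beta_\lambda}{\alpha_\lambda}.$$

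The number $x_\lambda\ge0$ is nondecreasing in $\lambda$. Direct calculation gives

$$\operatorname{sgn}\operatorname{Re}h_\lambda=\operatorname{sgn}\big[(\xi-x_\lambda)(\xi^2+\lambda^2)+\eta^2(\xi+x_\lambda)\big], \tag{4}$$

$$\operatorname{sgn}\operatorname{Im}h_\lambda=-\operatorname{sgn}\big[\eta\,(|x|^2-2x_\lambda\xi-\lambda^2)\big]. \tag{5}$$

In the open first quadrant, $\arg(x-x_\lambda)$ is nondecreasing in $\lambda$ and $\arg(x^2+\lambda^2)$ is decreasing. There,

$$-\arg x\le\arg h_\lambda(x)\le\arg h_1(x). \tag{6}$$

*Lemma 3: The point $r$ can be chosen so that*

$$\int\frac{d\mu(s)}{y(s)}=\tau,\qquad\int\frac{b-s}{y(s)}\,d\mu(s)=1-2\kappa. \tag{7}$$

*The function $h$ has no zeros outside $\mathcal K=\{|x|\le1,\ \xi\le x_1\}$.*

*Proof:* Put $X=\rho^2-\lambda^2$ and $T=|y(i\lambda)|^2\in[X,\rho^2+\lambda^2]$. Then $p_\lambda^2=(T+X)/2T^2$, which decreases in $T$. Hence

$$\rho/(\rho^2+1)\le p_\lambda\le(\rho^2-1)^{-1/2}.$$

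The first integral in (7) is an average of $p_\lambda$. It therefore exceeds $\tau$ for $\rho$ near 1, because $\tau<1/2$, and is below $\tau$ for large $\rho$. The second integral is real, and equals 1 when $c=0$ and 0 when $b=0$. The Poincaré–Miranda theorem, applied in polar coordinates, gives $r$.

If $|x|>1$, the segment subtends an angle below $\pi/2$ at $x$, while $|\arg y(s)|<\pi/4$. The integrand of $h$ then lies in an open half-plane, so $h(x)\ne0$. If $\xi>x_1$, then $\operatorname{Re}h>0$ by (4). ∎

Fix this $r$ and put $U(x)=\int\log|x-s|\,d\mu(s)$. The function $yh-\int(x-s)^{-1}d\mu(s)$ is analytic wherever $y$ is. We may thus define $H$ by requiring that

$$H-U\text{ is harmonic},\qquad dH=\operatorname{Re}(yh\,dx)\text{ off the segment},\qquad H(r)=0.$$

Its domain is the complement of the two rays if $c>0$, and the half-plane $\xi<b$ if $c=0$. The function $H$ is symmetric about the real axis. It is the average of the functions $H_\lambda$ obtained from $h_\lambda$ in the same way.

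### B. Three Curves

Suppose $c>0$. Let $\gamma_+$ be the open horizontal ray from $r$ to the right. Let $\gamma_-$ be the open vertical ray from $r$ upwards if $b>0$, and the open horizontal ray from $r$ to the left if $b=0$. On the vertical ray, $H$ denotes the limit from the left.

*Lemma 4: If $c>0$, then $H>0$ on $\gamma_+$ and on $\gamma_-$. There is an open arc $\gamma_0$ from $\bar r$ to $r$, contained in $\{\xi>x_1,\ |\eta|<c\}$, on which $H<0$. Moreover, either $b>x_1$, or $b=0$ and $c\ge2$.*

*Proof:* Write $\alpha=\alpha_1$ and $\beta=\beta_1$, so that

$$b=\alpha\beta,\qquad x_1=\beta/\alpha,\qquad \rho^2=1+\alpha^2-\beta^2,\qquad c^2=(1+\alpha^2)(1-\beta^2).$$

In particular $\beta<1$. Put $g=\sqrt{1+x_1^2}$ and $z=(x-x_1)/g$. Then

$$p_1/h_1=g\,(z+1/z)+2x_1. \tag{8}$$

By symmetry it suffices to construct the upper half of $\gamma_0$.

*Step 1: $\gamma_0$ when $\rho\ge2$.* Here $\alpha>1$, so $b>x_1$ unless $b=0$. We show that each $H_\lambda$ is negative at $b+i\eta$ for $0\le\eta<c$.

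On this segment $\partial_\eta H_\lambda=-y\operatorname{Im}h_\lambda$ with $y>0$. By (5), this derivative changes sign at most once, from negative to positive. It is positive when $\lambda=0$. So we only need $H_\lambda(b)<0$ for $\lambda>0$.

For $b>0$, integrating along the segment with $y$ as the variable gives

$$-H_\lambda(b)=\operatorname{Re}\int_0^{c/y(i\lambda)}\frac{q^2\,dq}{1-q^2}.$$

Let $r=\rho e^{i\varphi}$, $C=\cos\varphi$ and $\epsilon=\lambda/\rho\le1/2$. For fixed $\epsilon$, the integral vanishes at $\varphi=0$ and has $\varphi$-derivative

$$\frac{\sin^2\varphi\,(1-i\epsilon C)}{(C-i\epsilon)\,(1-\epsilon^2-2i\epsilon C)^{3/2}}.$$

The argument of this number is nonnegative. It is below $\pi/2$ provided

$$\tfrac32\arctan\frac{2\epsilon C}{1-\epsilon^2}<\arctan\frac C\epsilon+\arctan(\epsilon C).$$

The left side increases with $\epsilon$ and the right side does not, so take $\epsilon=1/2$. Both sides vanish at $C=0$. Their $C$-derivatives satisfy

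$$\frac{18}{9+16C^2}<\frac{10(1+C^2)}{(1+4C^2)(4+C^2)},$$

because $18-56C^2+88C^4>0$. So $-H_\lambda(b)$ increases strictly with $\varphi$. It is therefore positive on $(0,\pi/2]$, the endpoint following by continuity.

If $b>0$, take the vertical segment as $\gamma_0$. If $b=0$, bend it slightly to the right within the open set $\{H<0\}$.

*Step 2: the position of $r$ when $\rho<2$.* By (7), $p_\lambda<1/2$ for some $\lambda$. This forces $b>0$, since $b=0$ would give $p_\lambda\ge1/\rho$. We claim that $p_1<1/2$.

We have $(\alpha_\lambda^2-b^2)(\beta_\lambda^2+b^2)=b^2c^2$ and $\beta_\lambda^2=bx_\lambda$. So $\alpha_\lambda$ decreases from $\rho$ and stays above $b$. Also $p_\lambda<1/2$ if and only if $\Phi(\alpha_\lambda)<b^2c^2$, where

$$\Phi(a)=(a^2-b^2)(2a-a^2+b^2).$$

The function $\Phi$ is log-concave on $(b,2)$, so $\{\lambda:p_\lambda\ge1/2\}$ is an interval. It contains 0, and the claim follows.

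Thus $\beta^2>\alpha(2-\alpha)$. Together with $\beta<\alpha\le\rho$, this gives $1<\alpha<2$ and $b>x_1$. Write $z(r)=X+iY_0$. Substituting the bound on $\beta^2$,

$$2X^2>(\alpha^2-1)^2(2-\alpha),\qquad \frac{Y_0^2}{X^2}-1<\frac{2(\alpha^3-\alpha-1)}{2+3\alpha-\alpha^3}. \tag{9}$$

We deduce that

$$|z^2+1|>1\quad\text{for }z=X+iY,\ 0\le Y\le Y_0. \tag{10}$$

Indeed,

$$|z^2+1|^2-1=|z|^4+2(X^2-Y^2)=(|z|^2-1)^2+4X^2-1.$$

This is positive if $Y_0^2/X^2-1<2X^2$, and also if $4X^2>1$. One of these always holds:

- For $\alpha\le1.3$, (9) gives $Y_0<X$.
- For $1.3\le\alpha\le1.4$, it gives $Y_0^2/X^2-1<0.2$ and $2X^2>0.28$.
- For $1.4\le\alpha\le1.9$, it gives $4X^2>1$, since $2(\alpha^2-1)^2(2-\alpha)$ is log-concave and exceeds 1 at both ends.
- For $\alpha\ge1.9$, we have $\beta^2>\alpha^2-3>0.6$, so $X^2=(\alpha^2-1)^2\beta^2/(\alpha^2+\beta^2)>1/4$.

*Step 3: $\gamma_0$ when $\rho<2$.* Consider a point $z$ of the open first quadrant with $|z|<1<|z^2+1|$. Put $\omega=\arg z$ and $\chi=-\arg(z+1/z)$. Then

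$$\omega<\pi/3,\qquad 0<\arg h_1<\chi<\omega,\qquad\chi+\omega<\pi/2. \tag{11}$$

The middle inequalities follow from (8). The other two follow from $|z|^2+2\cos2\omega>0$, which also implies $\operatorname{Re}\big(z^2/(z^2+1)\big)>0$.

Descend vertically from $r$ as long as $|z|>1$. On this part $H$ decreases strictly by (5), because

$$|x|^2-2x_\lambda b-\lambda^2\ge g^2(|z|^2-1).$$

If the real axis is reached, we are done. Otherwise continue along the level curve of $|z^2+1|$, whose level exceeds 1 by (10).

In polar form this curve is $|z|^4+2|z|^2\cos2\omega=\text{const}>0$. As $\omega$ decreases to 0, $|z|$ decreases, and we arrive at a real point $x>x_1$. The direction of travel is $-e^{i(\pi/2-\chi)}$, down and to the left. Hence $\xi\le b$ and $\eta\le c$, so $-\pi/4\le\arg y\le0$. Since $\arg x\le\omega$, (6) and (11) give

$$-\frac\pi2<\frac\pi2-\chi+\arg y+\arg h_\lambda<\frac\pi2.$$

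So $H$ decreases strictly on this part too.

*Step 4: the rays.* On $\gamma_+$ we have $0<\arg y<\pi/4$. We claim that $\arg h_1<\pi/4$ there.

Where $|z|\ge1$, (8) gives $\arg h_1\le0$. If $\rho\ge2$, this covers the whole ray, since $g^2(|z(r)|^2-1)=\rho^2-1-2\beta^2>0$. If $\rho<2$, then $|z^2+1|=|z-i||z+i|$ increases along the ray. So (10) and (11) apply wherever $|z|<1$, and they give $\arg h_1<\chi<\pi/4$.

By (6), $\operatorname{Re}(yh_\lambda)>0$ on $\gamma_+$, and hence $H>0$ there.

If $b>0$, then on $\gamma_-$ we have $\partial_\eta H=\sqrt{\eta^2-c^2}\,\operatorname{Re}h>0$ by (4). If $b=0$, then $H$ is symmetric about the imaginary axis and $\gamma_-$ is the mirror image of $\gamma_+$. ∎

## IV. The Critical Length

### A. The Interpolation Error

Consider a sequence of solutions of (3) with $N\to\infty$, $t=\tau N$, and all zeros of $P$ in $[-i,i]$. Normalize the largest coefficient of $u$ to have modulus 1. Hermite's formula then bounds $|v|$ by $e^{O(N)}$ on the unit disc.

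Pass to a subsequence along which $k/N\to\kappa$ and the normalized zero distributions of $P$ converge to $\mu$. By compactness of subharmonic functions [7, Thm. 4.1.9], we may also assume

$$\tfrac1N\log|ue^{tx}|\to U_1,\qquad\tfrac1N\log|v|\to U_2,\qquad\tfrac1N\log|R|\to U_3$$

in $L^1_{\rm loc}$, where $U_2$ or $U_3$ may be identically $-\infty$. The functions $U_1$, $U_2$ and $U_3-U$ are subharmonic, and

$$U_1\le\tau\xi+\kappa\log^+|x|,\qquad U_2\le(1-\kappa)\log^+|x|+O(1). \tag{12}$$

Since $R=ue^{tx}-v$,

$$\text{each of }U_1,U_2,U_3\text{ is at most the maximum of the other two.} \tag{13}$$

This holds almost everywhere, and hence everywhere by subharmonicity. Take $r$, $H$ and $\mathcal K$ from Sec. III.

*Lemma 5: In a neighborhood of $\mathcal K$, the function $U_1$ is harmonic and $U_3-U_1=H$.*

*Proof when $c>0$:* The curves $\gamma_0,\gamma_\pm$ and their conjugates divide the plane into a left region $\mathcal L\supset\mathcal K$, a right half-strip $\mathcal R$, and upper and lower regions whose union we call $\mathcal T$.

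Define $H$ on $\mathcal T$ by continuation from $\mathcal R$. The continuation from $\mathcal L$ is its negative, because $y$ changes sign around $r$ and $\bar r$. By (7), as $x\to\infty$,

$$H=\pm\big(\tau\xi-(1-2\kappa)\log|x|\big)+O(1), \tag{14}$$

with the minus sign in $\mathcal L$ and the plus sign elsewhere.

Put $G^\pm=(U+\tau\xi\pm H)/2$ and

$$\Delta=\begin{cases}\max(U_1-G^-,\ U_3-G^+)&\text{in }\mathcal L,\\ \max(U_2-G^-,\ U_3-G^+)&\text{in }\mathcal R,\\ \max(U_2-G^-,\ U_1-G^+)&\text{in }\mathcal T.\end{cases}$$

Each expression is subharmonic in its region. In $\mathcal L$ this uses that $G^-$ and $G^+-U$ are harmonic.

By (13), whenever $G\le G'$ and $\{l,m,m'\}=\{1,2,3\}$,

$$\max(U_l-G,\ U_m-G')=\max(U_l-G,\ U_{m'}-G').$$

By Lemma 4, we may apply this with $l=3$ near $\gamma_0$, with $l=2$ near $\gamma_+$, and with $l=1$ near $\gamma_-$. In the last case $G^+$ and $G^-$ exchange names across the curve. So adjacent expressions agree in a neighborhood of each curve, and $\Delta$ is subharmonic on $\mathbb C\setminus\{r,\bar r\}$.

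By (12)–(14) and $\kappa\le1/2$, the function $\Delta$ is bounded above. It is therefore a finite constant $C_0$.

Let $\delta_1=U_1-G^--C_0$ on $\mathcal L$, continued across $\gamma_-$ into the upper region, where it equals $U_1-G^+-C_0$. Let $\delta_3=U_3-G^+-C_0$ on $\mathcal L\cup\gamma_0\cup\mathcal R$ and on a thin neighborhood of $\gamma_+$. Both are nonpositive subharmonic functions on connected open sets. Each is thus identically zero or everywhere negative.

Just above $\gamma_+$ we have $U_2-G^+<U_2-G^-\le C_0$. By (13), $\delta_1$ is negative there if and only if $\delta_3$ is. Since $\max(\delta_1,\delta_3)=0$ on $\mathcal L$, both vanish, which is the assertion.

*Proof when $c=0$:* Now $b>1$, $\kappa=0$ and

$$H=U-\tau\xi+C_0,\qquad C_0=\tau b-U(b).$$

Use this formula on the whole plane. By (7), $H=O(|x-b|^2)$ near $b$. By (12) and the normalization of $u$, we have $U_1=\tau\xi$.

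On the line $\xi=b$,

$$|x^2+\lambda^2|^2=(b^2+\lambda^2)^2+2\eta^2(b^2-\lambda^2)+\eta^4.$$

So on this line $|P|\ge P(b)$, and $H>0$ except at $b$. The integral

$$\frac1{2\pi i}\int_{b-i\infty}^{b+i\infty}\frac{u(s)e^{ts}}{P(s)(s-x)}\,ds$$

equals $R/P$ for $\xi<b$ and $-v/P$ for $\xi>b$. Since $k=o(N)$, it is at most $e^{tb+o(N)}/P(b)$ in modulus, locally uniformly off the line.

Let $w=U_3-U$ on the left half-plane and $w=U_2-U$ on the right. We have shown $w\le C_0$, and we need equality on the left.

Otherwise $w<C_0$ throughout the left half-plane. By (13), off the line,

$$\max(w,\ C_0-H)=\max(U_2,U_3)-U,$$

and the right side is subharmonic near $b+i$. The maximum principle there shows that $w<C_0$ on the right half-plane too. Hopf's lemma now gives $w\le C_0-c_0|\xi-b|$ near $b$, for some $c_0>0$.

It follows that the subharmonic function $U_2-U_1$ is at most $O(|x-b|^2)$ on the left, and at most $-c_0(\xi-b)+O(|x-b|^2)$ on the right. Its mean over a small circle about $b$ is therefore negative.

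On the real axis just left of $b$, however, $U_3<U_1$, so $U_2=U_1$ by (13). Upper semicontinuity gives $(U_2-U_1)(b)\ge0$, which contradicts the sub-mean inequality. ∎

### B. Counting Critical Points

Lemma 5 leaves room for $o(N)$ stray zeros of $u$ and $R$, whereas we need an exact count. We use Tolsa's weak-type inequality [8]: for a finite complex measure $\nu$, the set where its Cauchy transform exceeds $s$ in modulus has analytic capacity at most $C\|\nu\|/s$. A continuum has analytic capacity at least a quarter of its diameter. This yields the following fact, which Totik [9] used for a similar count.

**Fact.** *If $S(x)=\sum_{l=1}^m\pm(x-a_l)^{-1}$, then every connected component of $\{|S|\ge s\}$ has diameter at most $Cm/s$, where $C$ is absolute.*

*Theorem 1: For every $\tau<1/2$ there is $N_0$ with the following property. If $P$ is real and monic of degree $N\ge N_0$, with all zeros in $[-ia,ia]$, then $\ell(P)\ge\tau N/a$.*

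*Proof:* Suppose this fails for some $\tau\in(0,1/2)$. Lemma 2 gives solutions of (3) with $N\to\infty$ and $at<\tau N$. After rescaling $x$, we have $t=\tau N$ and all zeros in $[-i,i]$, so Lemma 5 applies.

Put $E=R/(ue^{tx})$. Then

$$\frac{E'}E=\frac W{uR},\qquad W=tuv+u'v-uv'. \tag{15}$$

The polynomial $W$ is nonzero and has degree at most $N-2$.

Take a thin open annulus around the convex set $\mathcal K$, with closure disjoint from $\mathcal K$ and inside the neighborhood of Lemma 5. The limits $U_1$ and $U_3$ are harmonic near this closure. Hence $u$ and $R$ have $o(N)$ zeros $a_l$ in the annulus.

Let $S=\sum\pm(x-a_l)^{-1}$, with plus signs for zeros of $R$ and minus signs for zeros of $u$. The functions

$$\tfrac1N\Big(\log|E|-\sum\pm\log|x-a_l|\Big)$$

are harmonic in the annulus and converge to $H$ in $L^1$. Therefore $(E'/E-S)/N\to yh$ uniformly on a smaller closed annulus. By Lemma 3, $|yh|\ge2\varepsilon$ there for some $\varepsilon>0$.

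By the Fact, the components of $\{|S|\ge\varepsilon N\}$ have diameter $o(1)$. For large $N$, none of them crosses the smaller annulus. That annulus therefore contains a Jordan curve around $\mathcal K$ on which $|S|<\varepsilon N$ and $uR\ne0$.

On this curve $E'/E$ has the same winding number as $yh$. That number is $-1$: the function $y$ is analytic and nonzero inside, while $h$ is nonzero outside and $h\sim\tau/x$ at infinity.

The curve encloses at least $N$ zeros of $R$. By (15) and the argument principle, it encloses at least $N-1$ zeros of $W$. This contradicts $\deg W\le N-2$. ∎

## V. The Field of View of an Array

*Theorem 2:*

1. *Every array satisfies $\Omega(\mathcal I)\le2\pi n/A$, with equality if $d_k=kd_1$ for all $k$.*
2. *For every $\varepsilon>0$ there is $n_0$ such that every array with $n\ge n_0$ satisfies $\Omega(\mathcal I)\ge(1-\varepsilon)n/A$.*
3. *For every $\varepsilon>0$ there are integer arrays with arbitrarily large $n$ and $\Omega(\mathcal I)\le(1+\varepsilon)n/A$.*

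*Proof:* The function $\sin A\theta$ has $2n+1$ zeros in $[0,2\pi n/A]$. If $d_k=kd_1$, the space consists of trigonometric polynomials of degree $n$, and its critical length is $2\pi/d_1$. Lemma 1 now gives part 1. Part 2 follows from Lemma 1 and Theorem 1 with $N=2n+1$ and $a=A$.

For part 3, take

$$\mathcal I=\{0,1,\dots,m-1\}\cup\{X,X+m,\dots,X+(m-1)m\}.$$

For large $X$ we have $n=m^2+2m-2$. Divide the lags by $A$ and let $X\to\infty$. The polynomial $P_{\mathcal I}$ then tends to $x^{4m-3}(x^2+1)^{m^2}$.

The limit space contains $f(\theta)=\theta^\nu J_\nu(\theta)$ with $\nu=m^2-1/2$, which vanishes to order $2m^2-1$ at 0. By Sturm comparison, the Bessel function $J_\nu$ has at least $c_\varepsilon\nu$ simple zeros in $[(1+\varepsilon/4)\nu,(1+\varepsilon/2)\nu]$ for large $\nu$, where $c_\varepsilon>0$. Fix $m$ so large that this exceeds $4m-2$.

Solutions depend continuously on the coefficients of the equation, and Hermite interpolation depends continuously on nodes near 0. So for large $X$, the rescaled space contains a function close to $f$ with $2m^2-1$ distinct zeros near 0, and the $4m-2$ simple zeros persist. These are $2n+1$ distinct zeros in an interval of length at most $(1+\varepsilon)n$. Undo the scaling and apply Lemma 1. ∎

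Part 2 also applies to any subset of the lags. Thus, for $n_0\le m\le n$, every array identifies $m$ sources on sectors narrower than $(1-\varepsilon)m/d_m$.

For integer arrays, part 1 shows that $\Omega\ge2\pi$ forces $A=n$, so the array is a sparse ruler and Leech's bound applies. Narrowing the sector or leaving the grid removes this restriction.

*Corollary 1: Fix $0<\varepsilon<0.1$. For all large $M$, the maximum possible number $M(M-1)/2$ of sources is identified by*

1. *an integer array, on every sector of width $1/2-\varepsilon$;*
2. *an array with spacings at least 1 and aperture $(1-\varepsilon+o(1))M^2/4\pi$, on the whole visible range.*

*Proof:* There are sets of $M+13$ integers with all positive differences distinct and length $(1+o(1))M^2$ [10]. At most 13 pairs differ by 13 or less. Delete 13 elements, including one from each such pair. The length is still $(1+o(1))M^2$ by [11], and $n=M(M-1)/2$. Theorem 2 gives $\Omega\ge1/2-o(1)$.

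Multiplying all positions by $(1-\varepsilon)/4\pi>1/14$ gives the second array. ∎

The next result concerns the covariance sampling criterion of [1], namely the preservation of linear independence.

*Corollary 2: Fix $\varepsilon>0$ and let $n$ be sufficiently large in terms of $\varepsilon$. Let $\sigma_1,\dots,\sigma_I$ be nonzero power spectra on disjoint closed intervals, all inside a band of width $(1-\varepsilon)n/A$. Their compressed covariance matrices are linearly independent if and only if $I\le2n+1$.*

*Proof:* Necessity is a dimension count. For sufficiency, suppose that $\sum a_l\sigma_l$ annihilates $V_{P_{\mathcal I}}$, with the $a_l$ real.

By Theorem 1, the band is strictly shorter than $\ell(P_{\mathcal I})$. Choose one point between channels at each sign change of the sequence $(a_l)$. Add points just outside the band until there are $2n$. A nonzero $f\in V_{P_{\mathcal I}}$ vanishing at these points changes sign at each of them and has no other zeros in the band.

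The terms $a_l\int f\,d\sigma_l$ with $a_l\ne0$ are then nonzero and share a sign. They sum to zero, so every $a_l$ vanishes. ∎

## VI. Relation to Previous Work

The identifiability criterion for linear covariance models is due to [1] and was developed in [2]. The standard guarantees for minimum-redundancy and nested arrays [3], [12] count consecutive lags. Abramovich, Spencer and Gorokhov [13] studied covariance completion for arrays with holes. Pesavento [14] recently analyzed ambiguities of sparse arrays through generalized Vandermonde matrices. Theorem 2 differs in giving a guarantee for all geometries that depends only on $n$ and $A$.

The critical length has been studied in geometric design [15]–[17]. The general lower bound that we know from that literature is $\pi/a$, which does not grow with $N$. Bessel zeros appear as critical lengths of particular spaces in [16].

The closest result to Theorem 1 comes from random matrix theory. After division by two Vandermonde factors, $\det(e^{i\lambda_k\theta_l})$ is a constant multiple of the Harish-Chandra–Itzykson–Zuber integral. Novak's work on its large-$N$ expansion [18] includes a zero-free region of unspecified size. That would give Theorem 1 with an unspecified constant in place of $1/2$. We do not use it. To our knowledge, the sharp constant and the consequences for arrays are new.

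Several ingredients of the proof have precedents. The function $H$ is of the kind used in rational approximation by Gonchar and Rakhmanov [19]. Claeys and Wielonsky [20] analyzed rational interpolants of the exponential with nodes growing more slowly than the degree, whereas our nodes grow linearly. Passing from a linear relation to (13) follows Eremenko and Sodin [21].

## VII. Conclusions

Holes in the coarray do not reduce the number of sources that the distinct lags can identify. They can narrow the sector on which that number is reached, and the worst possible loss is asymptotically a factor $2\pi$.

The result has three limitations. The compactness argument gives no explicit value of $n_0$. We have not determined how many sources an array identifies on sectors wider than $\Omega(\mathcal I)$. Finally, $n$ sources in a sector of width $n/A$ are closer than the Rayleigh limit, so estimating them from finitely many snapshots may be very ill-conditioned.
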